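# Nearly Tight Algorithms and Hardness for Broadcast Scheduling with Arbitrary Page Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A server holds $n$ pages of different sizes and broadcasts them, with preemption, to clients whose requests are known in advance. A client is satisfied once it has heard its page from beginning to end, and the objective is the average response time. A polylogarithmic approximation is known for unit pages, and a PTAS when each page is requested once. For the general problem, nontrivial guarantees have needed a faster server.

We determine the polynomial order of the best approximation ratio. Suppose that $W$ clients make $N$ distinct requests, that page sizes differ by a factor of at most $\Delta$, and that sizes and times are given in unary. We give an $\tilde O(\gamma)$-approximation, where
$$\gamma=\min\{\Delta,\ n^{1/2},\ W^{1/3},\ (nN)^{1/5}\}.$$
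We show that a ratio of $\gamma^{1-\delta}$ is NP-hard to achieve, for every $\delta>0$ and every polynomial relation among the four parameters. We also find the integrality gap of the natural LP up to polylogarithmic factors, and extend both bounds to a server of speed $1+\epsilon$ with $\epsilon$ polynomially small.

## 1 Introduction

This paper concerns offline broadcast scheduling with pages of arbitrary size. There are $n$ pages, and page $p$ has a positive integer size $\ell_p$. A request $\rho$ specifies a page, an integer arrival time $r_\rho\ge0$, and a positive integer weight $w_\rho$, the number of clients who ask for that page at that time. We write $\ell_\rho$ for the size of its page.

A *transmission* of $p$ takes $\ell_p$ units of server time. The server works on one transmission at a time, and may interrupt and resume transmissions freely. A request is satisfied at the first time $c_\rho$ at which a transmission of its page that started no earlier than $r_\rho$ finishes. This is the *sequential* model [11, 9], in which clients do not buffer. The cost of a schedule is $\sum_\rho w_\rho(c_\rho-r_\rho)$, and OPT is the least cost.

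Let $N$ be the number of requests, $W=\sum_\rho w_\rho$, and $\Delta=\max_p\ell_p/\min_p\ell_p$. Every page is requested, so $n\le N\le W$. The time horizon is $T=2+\max_\rho r_\rho+\sum_\rho\ell_\rho$, and $\tilde O$ hides powers of $\log T$.

Two special cases are well studied. For unit pages the problem is NP-hard [12]. Its approximation ratio was brought to $O(\sqrt n)$ in [2], and to $O(\log^2n)$ by Bansal, Coppersmith and Sviridenko [4]. Bansal, Charikar, Krishnaswamy and Li [3] used discrepancy theory to obtain a ratio of $\tilde O(\log^{1.5}n)$, an integrality gap of $\Omega(\log n)$, and $\log^{1/2-\delta}n$ hardness under randomized quasi-polynomial reductions. When each page is requested only once, the problem is preemptive weighted flow time on one machine. That problem has a constant approximation [7], and in fact a PTAS [1].

The general problem has been studied with extra speed. Edmonds and Pruhs [11] gave an $O(1)$-speed, $O(1)$-competitive algorithm. Bansal, Krishnaswamy and Nagarajan [5] gave a $(1+\epsilon)$-speed, $O(1/\epsilon^3)$-competitive one. At speed 1, sharing the server equally among the pages gives a ratio of $O(n)$. We know of no better ratio, and of no hardness beyond what is inherited from unit pages.

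**Our Results.** The general problem turns out to be far harder than either special case. Define
$$\gamma=\min\{\Delta,\ n^{1/2},\ W^{1/3},\ (nN)^{1/5}\}.$$

**THEOREM 1.1.** *There is a deterministic algorithm, running in time polynomial in $T$ and $\log W$, that finds a schedule of cost $O(\gamma\log^7T)\cdot\mathrm{OPT}$.*

Since $n\le N$, we have $\gamma\le N^{2/5}$. None of the exponents can be lowered.

**THEOREM 1.2.** *For every $\delta>0$, it is NP-hard to approximate OPT within any one of the factors $\Delta^{1-\delta}$, $n^{1/2-\delta}$, $W^{1/3-\delta}$ and $N^{2/5-\delta}$, even when all numbers are given in unary.*

Both theorems follow from one that treats the parameters jointly and allows extra speed. For $\epsilon\in[0,1]$ let
$$\gamma_\epsilon=\min\{\gamma,\ 1/\epsilon,\ (N/\epsilon)^{1/4}\},$$
so that $\gamma_0=\gamma$. Let $\mathrm{LP}\le\mathrm{OPT}$ be the value of the natural relaxation, given in Section 2.

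**THEOREM 1.3.**

*(i) For every rational $\epsilon\in[0,1]$, a $(1+\epsilon)$-speed schedule of cost $O(\gamma_\epsilon\log^7T)\cdot\mathrm{LP}$ can be found deterministically, in time polynomial in $T$ and the input length.*

*(ii) Let $n\le N$, $W$ and $\Delta$ be fixed positive rational powers of a growing parameter $M$. Let $\epsilon$ be $0$ or a fixed negative rational power of $M$, and let $\delta>0$. Given a number $C$ and a unary instance whose four parameters are at most $n,N,W,\Delta$, it is NP-hard to distinguish the case $\mathrm{OPT}\le C$ from the case that every $(1+\epsilon)$-speed schedule costs more than $\gamma_\epsilon^{1-\delta}C$.*

Clients with buffers may collect the parts of a page in any order; see [16] for a comparison of such models. The optimum with buffers satisfies $\mathrm{LP}\le\mathrm{OPT}_{\rm buf}\le\mathrm{OPT}$.

**THEOREM 1.4.** *For all positive integers $n\le N$, $W$ and $\Delta$, there is an instance within these bounds with $T=O(\gamma^3)$ and $\mathrm{OPT}=\Omega(\gamma)\cdot\mathrm{OPT}_{\rm buf}$.*

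Thus the worst-case integrality gap and the worst-case gain from buffering are both $\tilde\Theta(\gamma)$. Our algorithm also applies to clients with buffers, but our NP-hardness proof does not. For unit pages we do not improve on [3].

The lower bound uses streams of small requests to block the server. Such streams appear in the hardness proof for nonpreemptive flow time [15], and as the forbidden intervals of [3]. To get a gap of about $g$, we use $g^2$ small requests to enforce a deadline. In a no instance, meeting this deadline takes one superfluous large transmission. After $K$ repetitions, a stream of $g^3/K$ distinct pages makes the accumulated work expensive. So $N\approx Kg^2$ and $n\approx g^3/K$, which explains the term $(nN)^{1/5}$.

The algorithm first rounds each size class by the method of [4, 3]. This leaves an excess of a few pages per class, and small pages cannot afford to wait behind a few large ones. There are two new steps. First, we locate the places where the excess cannot be postponed cheaply, show that they contain little volume, and round differently there. This yields a schedule that needs very little extra speed. Second, we show that a small extra speed $\eta$ can always be removed at an *additive* cost of $\tilde O(1+\eta n)\cdot\mathrm{LP}$.

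**Organization.** Section 2 contains the algorithm. Section 3 derives an NP-hard splitting problem from interval packing. Section 4 amplifies it to obtain the hardness and the integrality gap.

## 2 Algorithm for Arbitrary Page Sizes

As in work on weighted flow time [6], we choose deadlines first and schedule afterwards.

A *plan* for a set of requests consists of *jobs*. Job $j$ has a page, of size $\ell_j$, and a *window* $[r_j,d_j]$ with integer endpoints $r_j<d_j$. Each request $\rho$ in the set is assigned to a job $j$ for its page with $r_j\ge r_\rho$, and contributes $w_\rho(d_j-r_\rho)$ to the cost. Let $w(j)$ be the weight assigned to $j$. Jobs without requests are discarded.

The *volume* of a set of jobs is their total size. A job is *inside* an interval $I$ if its window is contained in $I$. The *load* of $I$ is the volume inside it. A plan is *$\eta$-feasible* if every interval $I$ has load at most $(1+\eta)|I|$. In that case Earliest Deadline First meets all deadlines at speed $1+\eta$ [14], and the resulting schedule costs no more than the plan. The total volume of a plan is below $T$, so only intervals with integer endpoints and $0<|I|<T$ need to be checked.

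**The LP Relaxation.** For $0\le t<T$, let $y_{pt}$ be the time given to page $p$ in the slot $[t,t+1]$. Let $x_{\rho t}$ be the fraction of request $\rho$ served in that slot.

$$\begin{aligned}
\min\ &\sum_\rho w_\rho\sum_{t\ge r_\rho}(t+\tfrac12-r_\rho)\,x_{\rho t}\\
\text{s.t. }&\sum_p y_{pt}\le1 &&\forall t,\\
&\sum_{t\ge r_\rho}x_{\rho t}=1&&\forall\rho,\\
&0\le \ell_p\, x_{\rho t}\le y_{pt}&&\forall t,\ p,\text{ and requests }\rho\text{ for }p.
\end{aligned}$$

With or without buffers, we may assume that a schedule ends by time $T$. It spends $\ell_\rho$ time units on the page of $\rho$ within $[r_\rho,c_\rho]$, at an average time of at most $c_\rho-\frac12$. Hence $\mathrm{LP}\le\mathrm{OPT}_{\rm buf}\le\mathrm{OPT}$.

**Notation.** Fix an optimal solution, and regard $y_p$ as a rate that is constant in each slot. The *mass* of $p$ in $[s,t]$ is $m_p(s,t)=\ell_p^{-1}\int_s^ty_p$. Mass beyond the first unit after the most recent request for a page is not needed, and we delete it. Then a page has no mass before its first request, at most one unit between consecutive requests, and exactly one unit after its last. Let $\mu(I)$ be the total mass of all pages in $I$. The whole time line has mass at most $N$.

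For a request $\rho$ for page $p$, put $\sigma_\rho=\int_{r_\rho}^\infty(1-m_p(r_\rho,t))^+\,dt$. This is the mean delay of the first unit of mass after $r_\rho$. Thus $\ell_\rho/2\le\sigma_\rho\le T$ and $\sum_\rho w_\rho\sigma_\rho\le\mathrm{LP}$. The integrand is nonincreasing, so
$$1-m_p(r_\rho,r_\rho+z)\le\sigma_\rho/z\qquad(z>0).\tag{2.1}$$

Set
$$\Phi=\sum_\rho w_\rho\ell_\rho\le2\,\mathrm{LP},\qquad \Lambda=\lceil\log_2T\rceil+2,\qquad b=8\Lambda^4.$$
A page, or a job for it, has *class* $k$ if its size lies in $(2^{k-1},2^k]$. There are at most $\Lambda$ classes. Let $y_k(I)$ be the time that the LP gives to class $k$ in $I$. All constructions below are deterministic and take polynomial time in the sense of Theorem 1.3.

### 2.1 Phase 1: Getting a Tentative Schedule for Each Class

A *mark* is a pair consisting of a page and an integer time. It has the size and class of its page. The following lemma adapts the block construction of [4] and is proved in Appendix A.2.

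**LEMMA 2.1.** *One can compute a set of marks with these properties.*

*(i) Every request $\rho$ has a mark for its page at or after $r_\rho$. If the first such mark is at time $t_\rho$, then $\sum_\rho w_\rho(t_\rho-r_\rho)\le7\,\mathrm{LP}$.*

*(ii) For every class $k$ and interval $I$, the class-$k$ marks in $I$ have volume at most $y_k(I)+b2^k$.*

We call the first mark in (i) *the mark of $\rho$*, and write $t_j$ for the time of mark $j$. Two plans follow at once.

**LEMMA 2.2.** *One can compute (a) a $0$-feasible plan of cost $O(b\Delta)\,\mathrm{LP}$, and (b) for each integer $G\ge1$, a $(2b/G)$-feasible plan of cost $O(G)\,\mathrm{LP}$.*

*Proof.* Make each mark a job, and assign each request to its mark.

For (a), let $h$ be the largest class, and use the windows $[t_j,t_j+2b2^h]$. The jobs inside $[s,t]$, if there are any, have marks in $[s,t-2b2^h]$. Their volume is at most $t-s-2b2^h+\sum_{k\le h}b2^k\le t-s$.

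For (b), give class $k$ the windows $[t_j,t_j+G2^k]$. Only classes with $G2^k\le|I|$ contribute to the load of $I$, which is therefore at most $|I|+2b|I|/G$.

The cost bounds follow from Lemma 2.1(i) and $\Phi\le2\,\mathrm{LP}$. ∎

The later phases need to select light jobs evenly. In the next two lemmas there are at most $N$ *items*. Item $j$ has a page, a weight $w(j)$, and a window, which may be a single point.

**LEMMA 2.3.** *Given items of class $k$ and $q\in[0,1]$, one can select a subset with at most a $q$ fraction of the weight such that the following holds. If the items inside an interval have volume $V$, then the selected ones among them have volume at least $qV-b2^k$.*

We call this *sampling at rate $q$*. The proof is in Appendix A.1.

**LEMMA 2.4.** *Given items and an integer $H\ge1$, one can compute integers $e_j$ with these properties.*

*(i) $e_j\ge H2^k$ for items of class $k$, and $\sum_jw(j)e_j=O(\Lambda H)\sum_jw(j)\ell_j$.*

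*(ii) Let $H2^k/2\le z\le T$, and let the class-$k$ items inside some interval have volume $V$. Those among them with $e_j\le z$ have volume at most $\left(1-\frac{H2^k}{2z}\right)V+b2^k$.*

*Proof.* Fix a class $k$. Let $X_0$ be the whole class, and for $1\le v\le\Lambda$ let $X_v$ be a sample at rate $2^{-v}$. Put $e_j=H2^k\max\{2^v:j\in X_v\}$. Each $v$ contributes at most $H2^kw(X_0)$ to the weighted sum, which gives (i).

For (ii), take the least $v\ge0$ with $H2^{k+v}>z$. Then $v\le\Lambda$ and $2^{-v}\ge H2^k/(2z)$. All items of $X_v$ have $e_j>z$, so Lemma 2.3 gives the bound. ∎

### 2.2 Phase 2: Reducing the Extra Speed

Lemma 2.2(b) pays a factor $G$ in cost and needs extra speed $\tilde O(1/G)$. In this phase we obtain extra speed $\tilde O(1/G^2+N/G^4)$ for about the same cost. Fix
$$\beta=8b,\qquad\theta=\frac1{24\beta\Lambda^2},\qquad\text{an integer }G\ge4\beta\Lambda,\qquad g_k=G2^k.$$

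**Relief.** For an interval $J=[x,t]$ of positive length, let $J_k=[x,\,t-g_k/2]$. This is empty if $g_k>2|J|$. Define
$$U(J)=|J|-\sum_ky_k(J_k),\qquad \pi_k(J)=\frac{g_k}{2|J|}\,y_k(J_k).$$
We will charge class-$k$ jobs only to $J_k$, so $U(J)\ge0$ is capacity that is never charged. The quantity $\pi_k(J)$ is roughly the class-$k$ volume that Lemma 2.4 pushes out of $J$.

The *relief* $R(J)$ is the maximum of $U(J)$ and of those $\pi_k(J)$ that satisfy $\pi_k(J)\ge\beta2^k$. An interval with little relief contains few marks of class $k$, but a lot of mass overall.

**CLAIM 1.** *Suppose that $|J|\ge g_k$ and $R(J)<\beta2^k$. Then*

*(i) the class-$k$ marks in $J_k$ have volume at most $3\beta|J|/G$;*

*(ii) $|J|\le8\Lambda^2R(J)\mu(J)/G$.*

*Proof.* We have $\pi_k(J)<\beta2^k$, that is, $y_k(J_k)<2\beta|J|/G$. Also $b2^k\le\beta|J|/G$. Lemma 2.1(ii) now gives (i).

Since $U(J)<\beta2^k\le|J|/2$, some class $h$ has $y_h(J_h)\ge|J|/(2\Lambda)$. Then $\pi_h(J)\ge G2^h/(4\Lambda)\ge\beta2^h$, and so $R(J)\ge G2^h/(4\Lambda)$. Moreover $\mu(J)\ge|J|/(2\Lambda2^h)$. Multiplying the last two inequalities gives (ii). ∎

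**Critical Marks.** For a mark $j$ of class $k$, let
$$\lambda_j=\min\{R([t_j,t]):\ t\in\mathbb Z,\ g_k\le t-t_j\le T\},$$
with $\lambda_j=\infty$ if there is no such $t$. The mark is *critical* if $\lambda_j<\beta2^k$. An interval attaining the minimum is then called its *witness*.

**CLAIM 2.** *For every $k$ and $\lambda>0$, the critical class-$k$ marks with $\lambda_j\le\lambda$ have volume at most $48\beta\Lambda^2\lambda N/G^2$.*

*Proof.* Consider only these marks. Let $J^1$ be a witness of the earliest one. Let $J^{i+1}$ be a witness of the earliest one after the end of $J^i_k$. The intervals $J^i_k$ cover all the marks.

Each $J^i_k$ has length at least $g_k/2$, and $J^i$ extends it by $g_k/2$. So $J^{i+2}$ starts after $J^i$ ends, and $\sum_i\mu(J^i)\le2N$. By Claim 1, the volume is at most
$$\sum_i\frac{3\beta|J^i|}{G}\le\frac{24\beta\Lambda^2\lambda}{G^2}\sum_i\mu(J^i).\qquad∎$$

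**Main Jobs.** Put $S_\rho=\max\{t_\rho-r_\rho,\ \sigma_\rho,\ \ell_\rho\}$. Then $1\le S_\rho\le T$ and $\sum_\rho w_\rho S_\rho\le9\,\mathrm{LP}$. The next lemma is the core of the algorithm.

**LEMMA 2.5.** *Let $D\ge0$. Let $\mathcal R$ be a set of requests such that $S_\rho\le\theta G(\lambda_j+D)$ whenever $\rho\in\mathcal R$ has a critical mark $j$. One can compute a plan for $\mathcal R$ of cost $O(\Lambda G)\,\mathrm{LP}$ in which every interval $I$ has load at most*
$$(1+6\beta\Lambda/G^2)\,|I|+D.$$

*Proof.* Each job will be attached to a mark, and we use the same index for both. For each page, scan its requests in $\mathcal R$ from last to first, and treat request $\rho$ as follows.

- If a job $j$ already opened for this page has $t_j\le r_\rho+GS_\rho$, assign $\rho$ to it.
- Otherwise open a job $j$ for $\rho$, attach it to the mark of $\rho$, and set $r_j=r_\rho$ and $S_j=S_\rho$.

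Since $t_\rho\le r_\rho+S_\rho$, no mark receives two jobs. Apply Lemma 2.4 with $H=G$ to these jobs, using the one-point windows $\{t_j\}$, and set $d_j=t_j+e_j$. A request assigned to $j$ has $d_j-r_\rho\le GS_\rho+e_j$, which proves the cost bound.

Fix $I=[s,t]$ with integer endpoints and $0<|I|<T$. Among the intervals $[x,t]$ with integer $x\in[s,t)$, let $J=[x,t]$ have the largest relief $R^*$. Put $Q=R^*+D$. Call class $k$ *small* if $\beta2^k\le Q$, and *large* otherwise. Let $L_k$ be the volume of the class-$k$ jobs inside $I$. Each such job satisfies
$$s\le r_j\le t_j\le t-g_k.\tag{2.2}$$

*Small classes.* By (2.2) and Lemma 2.1(ii),
$$L_k\le y_k(I_k)+b2^k.\tag{2.3}$$
Suppose that $R^*=\pi_h(J)\ge\beta2^h$ for some $h$. Then $h$ is small, $|J|\ge g_h/2$, and we can do better for this class. The class-$h$ marks in $[s,x)$ have volume at most $y_h([s,x))+b2^h$. A job inside $I$ with its mark in $J_h$ has $e_j\le|J|$. By Lemma 2.4(ii), such jobs of class $h$ have volume at most
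$$\Big(1-\frac{g_h}{2|J|}\Big)\big(y_h(J_h)+b2^h\big)+b2^h.$$
Adding the two parts gives
$$L_h\le y_h(I_h)-R^*+3b2^h.\tag{2.4}$$

*Large classes.* Fix a large class $k$, and consider only its jobs inside $I$. For each of them, $\lambda_j\le R([t_j,t])\le R^*<\beta2^k$. Its mark is therefore critical, and
$$S_j\le\theta GQ\le g_k/4.$$
Let $f_j$ be the release time of the next of these jobs for the same page $p$, or $t-g_k/2$ if there is none. For each page, the intervals $[r_j,f_j]$ lie in $I_k$ and have disjoint interiors. We show that each has nearly one unit of mass.

If $j$ has a next job $j'$, then $j'$ already existed when $j$ was opened. So $t_{j'}>r_j+GS_j$. Also $t_{j'}-r_{j'}\le S_{j'}\le g_k/4\le GS_j/2$, because $S_j\ge\ell_j>2^{k-1}$. Hence $f_j-r_j\ge GS_j/2$. If $j$ has no next job, then (2.2) gives $f_j-r_j\ge(t-t_j)/2$. In both cases, (2.1) yields
$$1-m_p(r_j,f_j)\le\frac2G+\frac{2\theta GQ}{t-t_j}.$$
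Multiply by $\ell_j$ and sum over the jobs:
$$L_k\le y_k(I_k)+\frac{2L_k}G+2\theta GQ\sum_j\frac{\ell_j}{t-t_j}.$$

For any $z>0$, the jobs with $t-t_j\le z$ have volume at most $3\beta z/G$. To see this, apply Claim 1(i) to $[t_j,t]$ for the one with the earliest mark. It follows that $L_k\le3\beta|I|/G$. Grouping the values $t-t_j$ by powers of two also gives $\sum_j\ell_j/(t-t_j)\le6\beta\Lambda/G$. By the choice of $\theta$,
$$L_k\le y_k(I_k)+\frac{6\beta|I|}{G^2}+\frac Q{2\Lambda}.\tag{2.5}$$

*Summing over classes.* If $R^*=U(J)$, then $\sum_ky_k(I_k)\le|I|-R^*$, because $I_k\subseteq[s,x]\cup J_k$. Otherwise we use $\sum_ky_k(I_k)\le|I|$ and gain $R^*$ from (2.4). The error terms of the small classes in (2.3) and (2.4) total at most $4bQ/\beta=Q/2$. Together with (2.5), the load of $I$ is at most
$$|I|-R^*+\frac Q2+\frac Q2+\frac{6\beta\Lambda|I|}{G^2}.$$
This is the claimed bound. ∎

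The requests excluded by Lemma 2.5 can wait a long time, and by Claim 2 their marks have little volume. We can therefore afford to transmit their pages again.

**LEMMA 2.6.** *One can compute an $\eta$-feasible plan for all requests, of cost $O(\Lambda G)\,\mathrm{LP}$, where*
$$\eta=\frac{6\beta\Lambda}{G^2}+\frac{1152\,\beta^2\Lambda^6N}{G^4}.$$

*Proof.* Call $\rho$ *patient* if its mark $j$ is critical and $S_\rho>\theta G\lambda_j$. Apply Lemma 2.5 with $D=0$ to the other requests.

The patient requests with mark $j$ and $S_\rho\in(2^{i-1},2^i]$ share one extra job, with window $[t_j,t_j+G2^i]$. Each contributes at most $(2G+1)w_\rho S_\rho$ to the cost. A mark gets at most $\Lambda$ extra jobs.

If an extra job of mark $j$ is inside $I$, then $|I|\ge GS_\rho>\theta G^2\lambda_j$ for any of its requests $\rho$. Apply Claim 2 with $\lambda=|I|/(\theta G^2)$ to each class. The extra jobs inside $I$ have volume at most
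$$\Lambda^2\cdot\frac{48\beta\Lambda^2N}{G^2}\cdot\frac{|I|}{\theta G^2}=\frac{1152\,\beta^2\Lambda^6N}{G^4}\,|I|.\qquad∎$$

### 2.3 Phase 3: Removing the Extra Speed

In an overloaded interval, some class has a large share of the load. If this class has few jobs there, postponing some of them frees enough room. If it has many, then pages repeat often, and transmissions can be skipped cheaply.

**THEOREM 2.1.** *Let $0<\eta\le1/(16\Lambda)$. Any $\eta$-feasible plan can be converted into a $0$-feasible plan for the same requests, at an additional cost of $O(\Lambda^6+\Lambda^3\eta n)\,\Phi$.*

*Proof.* Whenever the window of a job contains the window of another job for the same page, delete the former and move its requests to the latter. This increases neither the cost nor any load. Afterwards, the jobs of each page have strictly increasing release times and deadlines. Pair the first with the second, the third with the fourth, and so on.

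The earlier job of a pair of class $k$ is a *candidate* if the two deadlines differ by at most $8n\Lambda2^k$. We make two changes.

1. In each class, sample the candidates at rate $16\Lambda\eta$. Delete each sampled job and move its requests to its partner. This costs $O(\Lambda^2\eta n)\,\Phi$.
2. Apply Lemma 2.4 to the remaining jobs with $H=\lceil4b\Lambda+32\Lambda^2\eta n\rceil$, and add $e_j$ to each deadline. This costs $O(\Lambda H)\,\Phi$.

Neither change increases the load of any class in any interval. Consider an interval $I$ whose load before the changes exceeds $|I|$. Then $|I|<T$, and some class $k$ has volume $V\ge|I|/\Lambda$ inside $I$. It suffices to show that this volume falls by at least $\eta|I|$.

If $H2^k>|I|$, the volume falls to zero, and $V\ge\eta|I|$.

If $4\Lambda\eta|I|\le H2^k\le|I|$, use Lemma 2.4(ii) with $z=|I|$. The volume falls by at least
$$\frac{H2^k}{2|I|}V-b2^k\ \ge\ \frac{H2^k}{4\Lambda}\ \ge\ \eta|I|.$$

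Finally, suppose that $H2^k<4\Lambda\eta|I|$. The choice of $H$ gives $b2^k<\eta|I|$ and $2^k<|I|/(8\Lambda n)$. Before the changes, the number $q$ of class-$k$ jobs inside $I$ satisfies $q\ge|I|/(\Lambda2^k)>8n$. For each page these jobs are consecutive, so they include at least $(q-2n)/2\ge3q/8$ complete pairs.

The deadline differences of these pairs sum to at most $n|I|\le n\Lambda2^kq$. So at most $q/8$ of them exceed $8n\Lambda2^k$. Hence at least $q/4$ candidates are inside $I$, with volume at least $q2^k/8\ge|I|/(8\Lambda)$. By Lemma 2.3, the first change deletes volume at least $2\eta|I|-b2^k\ge\eta|I|$ from $I$. ∎

### 2.4 Proof of Theorem 1.3(i)

Write $g=\gamma_\epsilon$. Note that $1\le g^2\le n\le N\le W$. Take $G=\lceil20\beta\Lambda^2g\rceil$. Then $\Lambda G=O(\Lambda^7g)$, and
$$\frac{2b}G\le\frac1{16\Lambda g},\qquad\frac{6\beta\Lambda}{G^2}\le\frac1{32\Lambda g^2},\qquad\frac{1152\,\beta^2\Lambda^6N}{G^4}\le\frac N{32\Lambda g^4}.$$
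We distinguish cases by the term that attains the minimum in $\gamma_\epsilon$.

**Case $g=\Delta$.** Use Lemma 2.2(a).

**Case $g=1/\epsilon$ or $g=n^{1/2}$.** Lemma 2.2(b) gives an $\eta$-feasible plan with $\eta\le1/(16\Lambda g)$. If $g=1/\epsilon$, then $\eta\le\epsilon$ and we are done. Otherwise $\eta n\le g$, and we apply Theorem 2.1.

**Case $g=(N/\epsilon)^{1/4}$ or $g=(nN)^{1/5}$.** Since $g^2\le N$, Lemma 2.6 gives $\eta\le N/(16\Lambda g^4)$. In the first case $\eta\le\epsilon$. In the second, $N/g^4=g/n\le1$. So $\eta\le1/(16\Lambda)$ and $\eta n\le g$, and we apply Theorem 2.1.

**Case $g=W^{1/3}$.** Apply Lemma 2.5 with
$$D=\lceil G\cdot\mathrm{LP}/W\rceil,\qquad\mathcal R=\{\rho:S_\rho\le\theta GD\}.$$
Add $D$ to every deadline, at a cost of at most $DW\le(G+2)\mathrm{LP}$. A job now inside $[s,t]$ was previously inside $[s,t-D]$. So the plan has become $\eta$-feasible with $\eta=6\beta\Lambda/G^2$. As $\eta n\le W/g^2=g$, Theorem 2.1 makes it $0$-feasible within the required cost.

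The requests outside $\mathcal R$ have total weight at most $9\,\mathrm{LP}/(\theta GD)\le9W/(\theta G^2)\le g$. Give each its own transmission, to be run whenever the server would otherwise be idle. The server is busy for as long as such a request waits, and its total work is at most $\sum_\rho\ell_\rho\le\Phi$. These requests therefore cost at most $g\Phi$ in total.

In every case the cost is $O(\Lambda^7g)\,\mathrm{LP}$. This proves Theorem 1.3(i), and $\epsilon=0$ gives Theorem 1.1. ∎

## 3 Hardness of a Splitting Problem

Suppose that a page has an early request that must be met by a deadline, and a late request that can wait. One transmission serves both if it starts after the late request. Starting sooner helps to meet the deadline, but makes a second transmission necessary. The following problem isolates this choice.

**Splitting Problem.** There are $m$ items with sizes $a_i\in\{1,2,3\}$, of total size $A$. Item $i$ has integer times $0\le u_i\le v_i\le A$. There is also an integer budget $Z$ with $0\le Z\le A$. For a set $X$ of items, let $r_i=u_i$ if $i\in X$, and $r_i=v_i$ otherwise. The set $X$ is *admissible* if
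$$\sum_{i:\,r_i\ge z}a_i\le A-z\qquad\text{for }z=0,1,\dots,A.\tag{3.1}$$
Equivalently, one machine can finish the items by time $A$, given the release times $r_i$. In a *yes instance*, some admissible $X$ has total size $a(X)\le Z$. All other instances are *no instances*.

We reduce from interval packing. Its strong NP-hardness is due to Chrobak, Woeginger, Makino and Xu [10]. The restriction to small weights is due to Folwarczný and Sgall [13]: it is the interval form of their Theorem 1.1 for the bit model with optional caching.

**THEOREM 3.1 ([10, 13]).** *The following is NP-hard. Given intervals $(s_i,t_i]$ with weights $a_i\in\{1,2,3\}$, and integers $c,B\ge0$, decide whether some subfamily of total weight at least $B$ covers every point with weight at most $c$.*

**LEMMA 3.1.** *The splitting problem is NP-hard.*

*Proof.* We may assume that $B\le A$. Let $F(x)=\sum_{i:\,s_i<x}a_i$, and put
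$$u_i=(F(s_i)-c)^+,\qquad v_i=(F(t_i)-c)^+,\qquad Z=A-B.$$
Fix $X$, and let $\operatorname{cov}(x)$ be the weight with which the intervals *outside* $X$ cover $x$. It suffices to show that $X$ is admissible exactly when $\operatorname{cov}\le c$ everywhere.

Put $q_i=s_i$ for $i\in X$, and $q_i=t_i$ otherwise. Then $r_i=(F(q_i)-c)^+$, and
$$\sum_{i:\,q_i\ge x}a_i=A-F(x)+\operatorname{cov}(x).\tag{3.2}$$

Suppose that $\operatorname{cov}\le c$. Condition (3.1) is trivial if $z=0$ or if no $r_i$ is at least $z$. Otherwise let $x$ be the least $q_i$ with $r_i\ge z$. Then $F(x)-c\ge z$, and (3.2) bounds the sum in (3.1) by $A-F(x)+c\le A-z$.

Conversely, let $X$ be admissible. If $F(x)\le c$, then $\operatorname{cov}(x)\le F(x)\le c$. Otherwise take $z=F(x)-c$. Every item with $q_i\ge x$ has $r_i\ge z$, so (3.1) and (3.2) give $\operatorname{cov}(x)\le c$. ∎

## 4 Integrality Gap and Hardness for Arbitrary Page Sizes

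Fix a splitting instance. Let $g$ and $K$ be powers of two with $g\ge2A$ and $\sqrt g\le K\le g$.

**Construction of the Instance.** Time is divided into $K$ consecutive *rounds*, followed by a *closing interval* of length $g^3$. A round consists of a P-interval of length $Ag$, then an F-interval of length $g^2$, then a Q-interval of length $Zg$. The length of a round is
$$L=(A+Z)g+g^2,\qquad\text{so that}\quad g^2<L\le2g^2.$$

**Defining P-intervals.** Each round has its own page of size $a_ig$ for each item $i$. This page has an *early* request of weight $g$ at time $u_ig$, and a *late* request of weight $1$ at time $v_ig$. Times are measured from the start of the round.

**Defining F-intervals and Q-intervals.** There are $g^2$ pages of size $1$, shared by all rounds. At the start of the $j$-th slot of each F-interval, the $j$-th of these pages is requested with weight $1$. We call these *F-requests*. Q-intervals contain no requests.

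**Defining the Closing Interval.** There are $g^3/K$ further pages, each of size $K$. They are requested one at a time, every $K$ time units from time $KL$ on, each with weight $K/g$.

Multiplying all weights by $g/K$ makes them integers, and requests with the same page and time can then be combined. We analyze costs before this scaling. Since $m\le A\le g/2$ and $K^2\ge g$, direct counting gives the following.

**CLAIM 3.** *The instance has at most $3g^3/K$ pages and at most $3Kg^2$ requests. Its size ratio is at most $3g$, its total weight after scaling is at most $3g^3$, and $T=O(g^3)$.*

### 4.1 Completeness

**THEOREM 4.1.** *A yes instance yields a schedule of cost at most $5A^2Kg^2$.*

*Proof.* Let $X$ be admissible with $a(X)\le Z$. In each P-interval, transmit every item page once, starting page $i$ no earlier than $r_ig$. This fits by (3.1). In the Q-interval, transmit the pages of $X$ again. Serve the F-requests and the closing requests on arrival.

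In one round, the early requests cost at most $mAg^2$, the late requests at most $2mg^2$, and the F-requests $g^2$. The closing requests cost $(g^3/K)(K/g)K=Kg^2$ in total. The sum is at most $(A^2+2A+2)Kg^2\le5A^2Kg^2$. ∎

### 4.2 Soundness

**THEOREM 4.2.** *For a no instance and $0\le\epsilon\le K/(12g^2)$, every $(1+\epsilon)$-speed schedule costs at least $Kg^3/(40A)$.*

Suppose that some schedule costs less. Call a round *good* if its early requests and F-requests together cost at most $g^3/8$. At least $(1-\frac1{5A})K$ rounds are good.

For a given round, let $X$ be the set of items whose early request is satisfied by a transmission that starts before the late request arrives.

**LEMMA 4.1.** *In a good round, $a(X)\ge Z+1$.*

*Proof.* Let the F-interval start at time $f$. The total response time of its F-requests is at most $g^3/8$. So at some time $t\in[f+g^2/2,\,f+g^2]$, at most $g/4$ of them are pending. At least $t-f$ of them have arrived by then, all for different pages. The server has therefore done at least $t-f-g/4$ work on unit pages during $[f,t]$.

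Each early request of the round arrives by time $f$ and waits at most $g^2/8$. So it is satisfied by time $t$. Define $r_i$ from $X$ as in Section 3, and fix an integer $z\in[0,A]$. If $r_i\ge z$, the transmission that satisfies the early request of item $i$ lies in $[f-(A-z)g,\ t]$. This interval has length at most $2g^2$, so
$$g\sum_{i:\,r_i\ge z}a_i+\Big(t-f-\frac g4\Big)\le(A-z)g+(t-f)+2\epsilon g^2.$$
Since $2\epsilon g^2\le g/6$, the sum of the $a_i$ is at most $A-z+\frac14+\frac16$. It is an integer, so (3.1) holds. Thus $X$ is admissible, and in a no instance this forces $a(X)\ge Z+1$. ∎

We let each of the following requests *own* the transmission that satisfies it:

- all early requests and all closing requests;
- in each good round, the late requests of the items in $X$;
- all F-requests with response time at most $g^2$.

**LEMMA 4.2.** *The owned transmissions are distinct. At every time $t$ in the closing interval, those whose owners have arrived have total size at least $t+Kg/2$.*

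*Proof.* The early and late requests of an item in $X$ use different transmissions, by the definition of $X$. Two F-requests for one page arrive at least $L>g^2$ apart, so they cannot own the same transmission. All other pairs of owners request different pages.

At most $Kg/40$ F-requests wait longer than $g^2$. Using Lemma 4.1 and $Z+1\le2A$, the owners from the rounds account for total size at least
$$KAg+\Big(1-\frac1{5A}\Big)K(Z+1)g+Kg^2-\frac{Kg}{40}\ \ge\ KL+\frac{Kg}2.$$
The closing requests that have arrived by time $t$ add at least $t-KL$. ∎

*Proof of Theorem 4.2.* Let $t$ lie in the closing interval. Then $t\le3g^3$, so the server has done at most $(1+\epsilon)t\le t+Kg/4$ work. By Lemma 4.2, the owners pending at time $t$ have pages of total size at least $Kg/4$.

Every request $\rho$ has weight at least $\ell_\rho/(3g)$. So the pending weight is at least $K/12$ throughout the closing interval. The cost is then at least $Kg^3/12$, a contradiction. ∎

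### 4.3 Setting the Parameters

Let bounds $n\le N$, $W$, $\Delta$ and a value $\epsilon$ be given, with $\gamma_\epsilon\ge200A$. Let $g$ be the largest power of two that is at most $\gamma_\epsilon/24$. Then $g\ge4A$. Let $K$ be the least power of two that is at least
$$K_0=\max\{\sqrt g,\ 3g^3/n,\ 12\epsilon g^2\}.$$
Thus $K\le2K_0$. We check two upper bounds on $K$, in each case treating the three terms of $K_0$ in order.

- $K\le g$, because $g\ge4$, $n\ge\gamma_\epsilon^2$ and $\epsilon\le1/\gamma_\epsilon$.
- $3Kg^2\le N$, because $N^2\ge\gamma_\epsilon^5$, $nN\ge\gamma_\epsilon^5$ and $N\ge\epsilon\gamma_\epsilon^4$.

We also have $3g^3/K\le n$, $3g\le\Delta$, $3g^3\le W$ and $\epsilon\le K/(12g^2)$. By Claim 3 the instance respects all four bounds, and Theorem 4.2 applies.

**Proof of Theorem 1.3(ii).** We may assume that $\delta<1$. Given a splitting instance, choose $M$ polynomial in $A$ such that $\gamma_\epsilon^\delta\ge10^4A^3$. The construction then has polynomial size in unary. By Theorems 4.1 and 4.2, the gap between yes and no instances is at least
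$$\frac g{200A^3}\ \ge\ \frac{\gamma_\epsilon}{9600A^3}\ >\ \gamma_\epsilon^{1-\delta}.$$
Lemma 3.1 completes the proof. ∎

**Proof of Theorem 1.2.** Take $\epsilon=0$ and the following bounds in Theorem 1.3(ii).

| $n$ | $N$ | $W$ | $\Delta$ | resulting $\gamma$ |
|---|---|---|---|---|
| $M^3$ | $M^3$ | $M^3$ | $M$ | $\Delta$ |
| $M$ | $M^2$ | $M^2$ | $M$ | $n^{1/2}$ |
| $M$ | $M$ | $M$ | $M$ | $W^{1/3}$ |
| $M$ | $M$ | $M^2$ | $M$ | $N^{2/5}$ |

∎

**Proof of Theorem 1.4.** If $\gamma<400$, an instance with one unit request suffices. Otherwise take $\epsilon=0$, and use the splitting instance with one item and $a_1=2$, $u_1=0$, $v_1=1$, $Z=1$. The empty set is not admissible, so this is a no instance. Hence $\mathrm{OPT}\ge Kg^3/80$.

With buffers, the server can send the whole item page in the P-interval and repeat its first half in the Q-interval. The late client hears the second half and then the first half. The calculation in Theorem 4.1 gives $\mathrm{OPT}_{\rm buf}\le20Kg^2$. The ratio is at least $g/1600=\Omega(\gamma)$. ∎

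## References

[1] A. Armbruster, L. Rohwedder and A. Wiese. *A PTAS for minimizing weighted flow time on a single machine.* STOC, 2023.

[2] N. Bansal, M. Charikar, S. Khanna and J. Naor. *Approximating the average response time in broadcast scheduling.* SODA, 2005.

[3] N. Bansal, M. Charikar, R. Krishnaswamy and S. Li. *Better algorithms and hardness for broadcast scheduling via a discrepancy approach.* SODA, 2014.

[4] N. Bansal, D. Coppersmith and M. Sviridenko. *Improved approximation algorithms for broadcast scheduling.* SIAM Journal on Computing 38(3), 2008.

[5] N. Bansal, R. Krishnaswamy and V. Nagarajan. *Better scalable algorithms for broadcast scheduling.* ICALP, 2010.

[6] N. Bansal and K. Pruhs. *The geometry of scheduling.* FOCS, 2010.

[7] J. Batra, N. Garg and A. Kumar. *Constant factor approximation algorithm for weighted flow time on a single machine in pseudo-polynomial time.* FOCS, 2018.

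[8] J. Beck and T. Fiala. *"Integer-making" theorems.* Discrete Applied Mathematics 3, 1981.

[9] C. Chekuri, S. Im and B. Moseley. *Minimizing maximum response time and delay factor in broadcast scheduling.* ESA, 2009. arXiv:0906.2048.

[10] M. Chrobak, G. J. Woeginger, K. Makino and H. Xu. *Caching is hard, even in the fault model.* ESA, 2010.

[11] J. Edmonds and K. Pruhs. *Multicast pull scheduling: when fairness is fine.* Algorithmica 36, 2003.

[12] T. Erlebach and A. Hall. *NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow.* SODA, 2002.

[13] L. Folwarczný and J. Sgall. *General caching is hard: even with small pages.* ISAAC, 2015. arXiv:1506.07905.

[14] W. A. Horn. *Some simple scheduling algorithms.* Naval Research Logistics Quarterly 21, 1974.

[15] H. Kellerer, T. Tautenhahn and G. J. Woeginger. *Approximability and nonapproximability results for minimizing total flow time on a single machine.* SIAM Journal on Computing 28(4), 1999.

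[16] K. Pruhs and P. Uthaisombut. *A comparison of multicast pull models.* Algorithmica 42, 2005.

## A Proofs from Section 2

### A.1 Rounding and Sampling: Proof of Lemma 2.3

We use a standard form of the Beck–Fiala argument [8].

**LEMMA A.1.** *Let $\xi\ge0$ be a rational vector whose coordinates are partitioned into groups, each summing to $1$. Let $B$ be a nonnegative rational matrix with column sums at most $\kappa$, and fix a rational linear cost. One can round $\xi$ to a $0/1$ vector with one $1$ per group, without increasing the cost, so that each entry of $B\xi$ changes by at most $2\kappa$.*

*Proof.* Suppose that $f>0$ coordinates are fractional. Call a row *active* if its entries in these columns sum to more than $2\kappa$. Fewer than $f/2$ rows are active, and at most $f/2$ groups contain a fractional coordinate. So some nonzero direction, supported on the fractional coordinates, preserves all active rows and all group sums. Choose its sign so that the cost does not increase, and move until another coordinate becomes integral. Repeat. Once a row is inactive, its total later change is at most $2\kappa$. ∎

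Below, dyadic intervals are those of $\{0,\dots,2^{\Lambda-1}-1\}$. Each point lies in $\Lambda$ of them, and each interval is a disjoint union of at most $2\Lambda$ of them.

*Proof of Lemma 2.3.* Rank the items by left endpoint and by right endpoint. Give each item a group of two coordinates. The coordinate "selected" has value $q$ and cost $w(j)$, and the other has value $1-q$ and cost $0$.

Take one row for each product of two dyadic intervals. It has the entry $\ell_j/2^k$ in the "selected" column of each item whose pair of ranks lies in the product. Column sums are at most $\Lambda^2$.

The items inside a time interval are those whose ranks lie in a product of two intervals. This is a disjoint union of at most $4\Lambda^2$ dyadic products. By Lemma A.1, the selected volume differs from $qV$ by at most $8\Lambda^42^k=b2^k$. ∎

### A.2 Blocks and Shifts: Proof of Lemma 2.1

Random offsets come from [2], and the division into blocks from [4]. We include the details because our pages have different sizes.

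**Blocks.** Fix a page $p$ with total mass $Y$. For $0<z\le Y$, let $\tau(z)=\min\{t:m_p(0,t)\ge z\}$. The *position* of a request $\rho$ for $p$ is $z_\rho=m_p(0,r_\rho)\le Y-1$. We have $\tau(z)>r_\rho$ for $z>z_\rho$, and
$$\sigma_\rho=\int_{z_\rho}^{z_\rho+1}(\tau(z)-r_\rho)\,dz.$$

Call $\rho$ *good* if $\sigma_\rho\le2\sigma_{\rho'}$ for every earlier request $\rho'$ for $p$ with $z_{\rho'}>z_\rho-1$. The first request is good and has position $0$. From a request that is not good, we can step back by less than $1$ in position and more than halve $\sigma$. This can be done at most $\log_2(2T)\le\Lambda-1$ times. Every $z\in[0,Y]$ has a request with position in $[z-1,z]$. Hence every closed subinterval of $[0,Y]$ of length $\Lambda$ contains the position of a good request.

Starting from $c=0$, let $c'$ be the least position of a good request with $c'\ge c+1$, or $Y$ if there is none. Make $(c,c']$ a *block*, and continue from $c'$ until $Y$ is reached. Each block has length between $1$ and $\Lambda+1$.

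**Shifts.** For $\alpha\in(0,1]$, the *shift* $\alpha$ of the block $(c,c']$ consists of the points $z=c+\alpha,\,c+\alpha+1,\dots$ in the block. It places a mark for $p$ at each time $\lceil\tau(z)\rceil$. A shift has at most $\Lambda+1$ marks. As $\alpha$ varies, the list of marks changes at only $O(T)$ values, and we identify shifts with the same list.

**Costs.** Let $\rho$ have $z_\rho\in[c,c')$. If $c'<Y$, let $\rho'$ be a good request at position $c'$. We make the following charges, each multiplied by $w_\rho$.

- Consider a shift of $(c,c']$. If it has a point beyond $z_\rho$, charge it $\lceil\tau(z)\rceil-r_\rho$, where $z$ is the first such point. Otherwise charge it $r_{\rho'}-r_\rho$. The latter can occur only if $z_\rho>c'-1$, which implies $c'<Y$.
- If $z_\rho>c'-1$, charge each shift $\alpha'$ of the next block $\lceil\tau(c'+\alpha')\rceil-r_{\rho'}$.

For any choice of one shift per block, $\rho$ has a mark, and its charges sum to at least $t_\rho-r_\rho$.

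For uniform $\alpha$, the first element $z$ of $c+\alpha+\mathbb Z$ beyond $z_\rho$ is uniform on $(z_\rho,z_\rho+1]$. The first charge is always at most $\lceil\tau(z)\rceil-r_\rho$, so its mean is at most $\sigma_\rho+1$. The second has mean at most $\sigma_{\rho'}+1\le2\sigma_\rho+1$. Since $\sigma_\rho\ge\frac12$, uniform shifts have expected total cost at most $7\,\mathrm{LP}$.

**Rounding.** Apply Lemma A.1 with one group per block, starting from the distribution given by uniform $\alpha$. Take one row for each class $k$ and each dyadic interval of times. Its entry for a shift of class $k$ is $\ell_p/2^k$ times the number of the shift's marks in that interval. Column sums are at most $\Lambda(\Lambda+1)$. The cost does not increase, which proves (i).

Before rounding, the expected volume of the marks of $p$ at time $t$ is $y_{p,t-1}$. So the expected class-$k$ volume in any interval $I$ is at most $y_k(I)+1$. Rounding adds at most $4\Lambda^2(\Lambda+1)2^k$, and the total is at most $y_k(I)+b2^k$. Discarding duplicate marks only lowers the volume. This proves (ii). ∎
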